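# Closeness of MDP Abstractions under Lookup-Table Feedback: Sharp Bounds for Additive Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathwise guarantees for MDP abstractions compare a stochastic system with its abstraction under the same noise and the same input. We ask what remains when the two share a *controller* instead: a lookup table that each reads at its own states. We treat systems $x^+=x+F(x,u)+\sigma\varsigma$ in $\mathbb R^n$, with $\|F\|\le b$, standard Gaussian $\varsigma$, and a cubic grid of pitch $h$. For every table that reads the last $m$ cells, the $L^p$ distance between the trajectories over $\mathcal T$ steps is, apart from initial and model errors, at most
$$C_p\,e^{C_p\mathcal Tb^2/\sigma^2}\Big(h\sqrt{n\mathcal T}+b\sqrt{m\mathcal T}+b\mathcal T\min\{1,\sqrt{mn}\,h^2/\sigma^2\}\Big).$$
Neither incremental stability nor regularity of the table is needed. For the worst table, this order is exact when $h\le\sigma$ and the system is the time discretization, on a fixed interval, of a bounded Lipschitz system with an additive input. In that setting, as the sampling time $\tau$ tends to zero, the abstraction converges uniformly over tables if and only if $m\tau\to0$ and $mh^4/\tau^2\to0$. We also show that one bit of persistent memory can destroy closeness, and that no stochastic bisimulation function common to all tables can prove our bound. The guarantee extends to MDPs built from data when $\sigma$, $b$ and a Lipschitz constant are known.

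## 1. Introduction

Controllers for stochastic systems on continuous state sets are often designed on a finite Markov decision process (MDP) obtained by gridding. Such a design is justified by a bound on the difference between the MDP and the system.

Two kinds of bounds are in use; see the surveys [2, 3]. The first compares probability laws [4, 5]. For Gaussian noise of size $\sigma$, cells of diameter $\eta$ and horizon $\mathcal T$, the standard estimate has order $\mathcal T\eta/\sigma$. The second compares trajectories, through stochastic bisimulation functions (SBF) or incremental stability [6, 7]. Lavaei, Soudjani, Frazzoli and Zamani [1] construct an SBF from data, with the system and the MDP driven by the same noise and the same input.

The case study of [1] ends with a state-feedback lookup table, and compares closed loops under the same noise. However, a table read at the measured state does not produce a common input. The two states can occupy different cells with constant probability however fine the grid is, and neighboring entries of a table may be unrelated. The estimate of [1] does not cover this situation.

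Our main contribution is the worst-case error in this situation, for bounded drift and additive Gaussian noise. Theorem 4.2 gives a three-term upper bound whose constants do not depend on the dimension or the table. Theorem 5.1 gives the matching lower bound for Lipschitz systems with an additive input, on horizons bounded in the system's natural time scales. The third term arises because a controller with a long window can detect statistically whether it is running on the system or on the MDP. The proofs are in the Appendix.

The closest earlier results concern regularization by noise. Zvonkin [8] and Veretennikov [9] proved pathwise uniqueness for bounded measurable drifts, and Tsirelson [13] showed that it can fail for drifts that depend on the past. Gyöngy and Krylov [10] proved convergence of the Euler scheme. The rates $\tau^{1/2-\varepsilon}$ and $\tau^{1/2}\log(1/\tau)$ were obtained for bounded drifts in [11] and for integrable drifts in [12], respectively. Those schemes have Gaussian increments, memoryless drifts and dimension-dependent constants. An MDP lives on a lattice, and its rounding error, viewed as a drift, has size $h/\tau$. This is unbounded in the range $\tau\ll h\ll\sqrt\tau$, which we cover. Our estimate handles rounding and memory together, with no logarithmic loss.

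We borrow the change of variables from [8, 9]. Lemma A.1 is related to the estimates of Davie [14] and to the Gaussian regularity estimates of [15], and we follow [9, 15] in interpolating between two solutions. We also use a look-ahead correction in the spirit of perturbed test functions [16], the second-moment method for Gaussian mixtures [17], and Sheppard's correction [18].

## 2. Discrete-Time Stochastic Control Systems

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Hilbert–Schmidt norm of matrices and tensors. For a random variable, $\|\xi\|_p=(\mathbb E\|\xi\|^p)^{1/p}$. For a function, $\|\cdot\|_\infty$ is the supremum norm. For a signed measure, $\|\cdot\|_{TV}$ is the total mass of its variation. The heat semigroup is $P_t\phi(x)=\mathbb E\phi(x+W_t)$, where $W$ is a standard Brownian motion. The letters $C,c$ denote positive constants that depend at most on the moment exponent, unless stated otherwise.

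### 2.2. Systems

Let $U$ be a finite input set, and let $F:\mathbb R^n\times U\to\mathbb R^n$ be measurable with $\|F\|\le b$. We consider
$$x_{k+1}=x_k+F(x_k,u_k)+\sigma\varsigma_k,\qquad x_0=a,\tag{2.1}$$
where $b,\sigma>0$ and the $\varsigma_k$ are independent standard Gaussian vectors.

### 2.3. Markov Decision Processes

Partition $\mathbb R^n$ into half-open cubes centered at the points of $h\mathbb Z^n$. Their diameter is $\eta=h\sqrt n$. Let $\Pi$ send a point to the center of its cube. Given a model $\hat F:h\mathbb Z^n\times U\to\mathbb R^n$ with $\|\hat F\|\le b$, the abstraction is
$$\hat x_{k+1}=\Pi\big(\hat x_k+\hat F(\hat x_k,\hat u_k)+\sigma\varsigma_k\big),\qquad \hat x_0=\hat a\in h\mathbb Z^n.\tag{2.2}$$
The choice $\hat F=F$ is the construction of [1]. The model error is
$$\zeta=\sup_{x,u}\|F(x,u)-\hat F(\Pi x,u)\|.$$
We work on the whole lattice until Section 6, where we restrict to finitely many cells.

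## 3. Bisimulation Functions and Lookup Tables

In [1], an SBF is a function $\mathcal S(x,\hat x)\ge\alpha\|x-\hat x\|^2$ whose expectation grows by at most $\psi$ per step under a common input. The probability of an error of size $\varepsilon$ is then at most $(\mathcal S(a,\hat a)+\psi\mathcal T)/(\alpha\varepsilon^2)$. We replace the common input by the following controllers.

**Definition 3.1.** A *table with window $m$* is a sequence of maps $\pi_k:(h\mathbb Z^n)^m\to U$. When the system runs $\pi$ and the MDP runs $\hat\pi$,
$$u_k=\pi_k(\Pi x_{k-m+1},\dots,\Pi x_k),\qquad \hat u_k=\hat\pi_k(\hat x_{k-m+1},\dots,\hat x_k),$$
with negative indices read as zero. We put
$$\mathcal E_p(\pi,\hat\pi)=\Big\|\max_{k\le\mathcal T}\|x_k-\hat x_k\|\Big\|_p,\qquad \mathcal E_p(\pi)=\mathcal E_p(\pi,\pi).$$

For $a=\hat a$, the trivial bound is $\mathcal T(2b+\eta)$. There are two obstacles to improving it.

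**Proposition 3.2.** Let $n=1$, $U=\{-b,b\}$, $F(x,u)=\hat F(x,u)=u$, $a=\hat a=0$, $h\le\min\{b,\sigma\}$ and $\mathcal T\ge4$.

(i) There is a controller with one bit of persistent memory for which, when each chain runs its own copy, $\mathbb P\{|x_{\mathcal T}-\hat x_{\mathcal T}|\ge b\mathcal T/2\}\ge c$.

(ii) Suppose one function $\mathcal S$ satisfies the SBF inequalities with inputs $\pi(\Pi x)$ and $\pi(\hat x)$ for every $\pi:h\mathbb Z\to U$. Then $(\mathcal S(0,0)+\psi\mathcal T)/\alpha\ge c\,b^2\mathcal T^2$.

Thus memory has to be restricted, and even for $m=1$ a single SBF gives only the trivial order.

> **Problem 3.3.** Determine the order of $\sup_\pi\mathcal E_p(\pi)$ over all tables with window $m$, in terms of the grid, the window, the horizon and the dimension.

## 4. Closeness Guarantees

Define
$$\Theta=\frac{\mathcal Tb^2}{\sigma^2},\qquad \kappa=\min\Big\{1,\frac{\sqrt{mn}\,h^2}{\sigma^2}\Big\},\qquad \mathcal R=\eta\sqrt{\mathcal T}+b\sqrt{m\mathcal T}+b\mathcal T\kappa.$$
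The next lemma shows that $\kappa$ measures how well a window can distinguish a rounded random walk from a walk with rounded steps.

**Lemma 4.1.** Let $h\le\sigma$. Let $\mathsf P$ and $\mathsf Q$ be the laws of the windows
$$\Big(\Pi\sum_{i<k}\sigma\varsigma_i\Big)_{\ell\le k<\ell+m}\qquad\text{and}\qquad\Big(\sum_{i<k}\Pi(\sigma\varsigma_i)\Big)_{\ell\le k<\ell+m}.$$

(a) If $\ell\ge3$, then $\|\mathsf P-\mathsf Q\|_{TV}\le C(\kappa+\eta^2/\sigma^2)$.

(b) If $\ell=1$ and $m\ge2$, some event $\mathcal A$, depending only on the successive differences within the window, satisfies $\mathsf P(\mathcal A)-\mathsf Q(\mathcal A)\ge c\kappa$.

We can now state the main result.

**Theorem 4.2.** For each $p\ge2$ there is a constant $C_p$, depending only on $p$, such that (2.1) and (2.2) satisfy
$$\mathcal E_p(\pi,\hat\pi)\le C_pe^{C_p\Theta}\big(\|a-\hat a\|+\mathcal R+\mathcal T\zeta+b\|\mathcal D\|_{2p}\big)\tag{4.1}$$
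for all tables $\pi,\hat\pi$ with window $m$. Here $\mathcal D$ counts the times $k<\mathcal T$ at which $\pi_k$ and $\hat\pi_k$ disagree on the system's window. In particular, $\mathcal D=0$ when $\pi=\hat\pi$.

**Remark 4.3.** The first term of $\mathcal R$ comes from rounding errors, which accumulate like a random walk. The second comes from input mismatches, whose effects cancel over periods longer than $m$. For the third, an observed increment of the system contains two rounding errors and has variance about $\sigma^2+h^2/6$ per coordinate. An increment of the MDP contains one, and has variance about $\sigma^2+h^2/12$. A table can test for this difference and steer the two chains apart.

**Remark 4.4.** Two copies of the system that run $\pi$ and $\hat\pi$ under the same noise stay within $\mathcal E_p(\pi,\hat\pi)+\mathcal E_p(\hat\pi)$ of each other in $L^p$. This is the kind of comparison made experimentally in [1, Fig. 2], for a data-driven table and a model-based one.

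## 5. Tightness of the Guarantees

**Theorem 5.1.** Let $\hat F=F$, $a=\hat a$, $h\le\sigma$, $\mathcal T\ge3$ and $m\le\mathcal T$. Suppose that each $F(\cdot,u)$ is $L$-Lipschitz with $L\le1/2$. Suppose also that two inputs satisfy $F(x,u^+)-F(x,u^-)=w$ for a fixed vector $w\ne0$ and all $x$. If $\Theta$, $L\mathcal T$ and $b/\|w\|$ are at most $\Lambda$, then for $p\ge2$,
$$c_\Lambda\mathcal R\le\sup_\pi\mathcal E_p(\pi)\le C_{p,\Lambda}\mathcal R.$$
The supremum is over tables with window $m$, and the constants depend only on their subscripts.

Substituting the scaling of a time-discretized system gives the following.

**Corollary 5.2.** Let $F(x,u)=\tau(F_0(x)+G(u))$, with $F_0$ bounded and Lipschitz and $G$ nonconstant. Let $\sigma=\sigma_0\sqrt\tau$ and $\mathcal T=\lceil t/\tau\rceil$, with $\sigma_0,t>0$ fixed. If $\hat F=F$, $a=\hat a$, $h\le\sigma$, $m\le\mathcal T$ and $\tau$ is small, then
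$$\sup_\pi\mathcal E_p(\pi)\asymp\frac h{\sqrt\tau}+\sqrt{m\tau}+\min\Big\{1,\frac{\sqrt m\,h^2}{\tau}\Big\},\tag{5.1}$$
with constants independent of $\tau,h,m$. This tends to zero if and only if $m\tau\to0$ and $mh^4/\tau^2\to0$.

The exponential dependence on $\Theta$ is also necessary.

**Proposition 5.3.** Suppose (4.1) holds for $p=2$ with a factor $A(\Theta)$ in place of $C_2e^{C_2\Theta}$, even just for $n=m=1$, $F(x,u)=\hat F(x,u)=u$ and $\pi=\hat\pi$. Then $A(\Theta)\ge e^{\Theta/4}$ for all $\Theta>0$.

## 6. Data-Driven Construction of Finite MDPs

Let $X$ be a finite union of cells, with set of centers $\hat X$. Suppose $F$ is unknown, but is bounded by $b$ and $L$-Lipschitz on $X$, where $b,L,\sigma$ are known. For each $(z,u)\in\hat X\times U$, collect $M$ independent transitions. Let $\hat F(z,u)$ be their mean displacement, projected onto the ball of radius $b$. Merging all cells outside $X$ into an absorbing state turns (2.2) into a finite MDP.

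For a Borel set $A\subseteq X$, let $A^\varepsilon$ consist of the points whose open $\varepsilon$-ball lies in $A$.

**Corollary 6.1.** Let $\hat a=\Pi a$, $\beta\in(0,1)$ and
$$\bar\zeta=\frac{L\eta}2+\frac\sigma{\sqrt M}\Big(\sqrt n+\sqrt{2\log(|\hat X||U|/\beta)}\Big).$$
With confidence at least $1-\beta$, the following holds simultaneously for all tables with window $m$, all $A$ and all $\varepsilon>0$:
$$\mathbb P\{x_k\in A\ \ \forall k\le\mathcal T\}\ge\mathbb P\{\hat x_k\in A^\varepsilon\ \ \forall k\le\mathcal T\}-\Big(\frac{2C_pe^{C_p\Theta}(\mathcal R+\mathcal T\bar\zeta)}{\varepsilon}\Big)^p.$$

The table may therefore be synthesized from the same data. No scenario program is needed, and the experiments need not share noise realizations.

## 7. Case Study

The jet engine compressor of [1] has
$$F(x,u)=\tau\big(-x_2-\tfrac32x_1^2-\tfrac12x_1^3,\ \ x_1-u\big)$$
on $[-0.5,0.5]^2$, with finitely many inputs in $[-0.5,0.5]$. Extend $F$ to the plane by first projecting $x$ onto the square. Take $\sigma=0.1\sqrt\tau$, which agrees with [1] at $\tau=0.01$. Corollary 5.2 then applies on any fixed time interval.

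For memoryless tables, the worst error has order $h/\sqrt\tau+\sqrt\tau$. Convergence needs only $h\ll\sqrt\tau$, whereas the estimate $\mathcal T\eta/\sigma$ needs $h\ll\tau^{3/2}$. Refining the grid beyond $h\asymp\tau$ does not improve the order.

For $h=\tau^{5/8}$, memoryless tables have worst error of order $\tau^{1/8}$. On the same grids, the worst error for a window $m\asymp\tau^{-1/2}$ does not tend to zero, although the duration $m\tau$ of the window does.

These are statements about orders. Our constants are too large to give a numerical certificate at $\tau=0.01$.

## 8. Discussion

We showed that additive Gaussian noise keeps a system close to its MDP under arbitrary tables with short windows, and found the exact order of the error under the assumptions of Theorem 5.1. The lower bounds concern the common-noise coupling of [1]. We have not treated state-dependent or degenerate noise, or nonuniform grids. We also leave open the best coefficient of $\Theta$ in the exponent, and how much contraction makes the bound uniform in time.

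## Appendix

We use five standard facts.

**(F1) Hermite expansion.** For bounded measurable $\phi$ with values in a Euclidean space, Parseval's identity reads
$$\mathbb E\|\phi(x+W_t)\|^2=\sum_{d\ge0}\frac{t^d}{d!}\|\nabla^dP_t\phi(x)\|^2.$$
In particular, $\|\nabla^dP_t\phi\|_\infty\le\sqrt{d!}\,t^{-d/2}\|\phi\|_\infty$.

**(F2) Martingale inequalities.** The Burkholder–Davis–Gundy (BDG) inequalities hold in Euclidean spaces with constants independent of the dimension. Thus the maximal partial sum of $j$ martingale differences bounded by $1$ has $L^q$ norm at most $C_q\sqrt j$.

**(F3) Removing the drift.** Each chain is the driftless chain driven by its own shifted noise $\tilde\varsigma_k=\varsigma_k+\text{drift}_k/\sigma$. Given the past, the law of $j$ consecutive $\tilde\varsigma_k$ has relative entropy at most $jb^2/(2\sigma^2)$ with respect to the standard Gaussian law. By Pinsker's inequality, the two laws are within $\sqrt j\,b/\sigma$ in $\|\cdot\|_{TV}$. The density of either law with respect to the other has second moment at most $e^{jb^2/\sigma^2}$.

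**(F4) Rounding errors.** Put $\rho(x)=\Pi x-x$. The rounding error of the MDP is $\rho_k=\rho(\sigma\tilde\varsigma_k)$, and $\|\rho_k\|\le\eta/2$. Since $P_{\sigma^2}\rho(0)=0$, (F1) bounds its conditional mean by $\eta b/(2\sigma)$. By (F2),
$$\Big\|\max_{j\le K}\Big\|\sum_{k<j}\rho_k\Big\|\Big\|_q\le C_q\,\eta\sqrt K\,(1+b\sqrt K/\sigma).$$

**(F5) Poisson summation.** If $h\le1$ and $\gamma$ is a scalar Gaussian density of variance at least $1$, then for every $x$,
$$\Big|h\sum_{j\in h\mathbb Z}\gamma(j+x)-1\Big|\le2\sum_{i\ge1}e^{-2\pi^2i^2/h^2}\le10^{-8}h^4.$$
So the position of such a Gaussian variable within its cell is uniform up to this relative error.

We also need three lemmas, which are proved at the end.

**Lemma A.1.** Let $g_r$, $0\le r\le1$, have uniformly bounded spatial derivatives of orders $0,1,2$, and put $v_t=\int_t^1P_{r-t}g_r\,dr$. Then for all $x$ and $t_0\in[0,1]$,
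$$\mathbb E\int_{t_0}^1\|\nabla^2v_t(x+W_{t-t_0})\|^2dt\le8\|g\|_\infty^2.$$

**Lemma A.2.** Let $p\ge2$ and $0<s\le5$. Let $f_t=P_s\phi_t$ be piecewise continuous in $t$, with $\|\phi_t\|_\infty\le1/(64p)$. For $i=0,1$, let
$$Y^i_t=y^i+W_t+\int_0^t\mu^i_r\,dr+N^i_t,\qquad N^i_t=\int_0^tH^i_r\,dW_r,$$
with adapted coefficients and $\|\mu^i\|\le1$. Suppose $\delta:=\max_i\|(\int_0^1\|H^i_t\|^2dt)^{1/2}\|_{4p}$ is finite. Then
$$\Big\|\sup_{t\le1}\|Y^1_t-Y^0_t\|\Big\|_p\le C\Big(\|y^1-y^0\|+\delta+\frac{\delta^2}{\sqrt s}+\sum_i\Big\|\int_0^1\|\mu^i_t-f_t(Y^i_t)\|dt\Big\|_{2p}\Big).$$

**Lemma A.3.** Let $h\le\sigma$ and $\hat F=F$, with each $F(\cdot,u)$ being $\frac12$-Lipschitz. If both chains use adapted inputs from a fixed two-element set, then $\mathbb P\{\Pi x_k\ne\hat x_k\}\ge c$ for every $k\ge2$.

### Proof of Proposition 3.2

(i) Assign independent fair signs to the cells. The controller applies $b$ at times $0$ and $1$. At time $2$ it stores the sign of the current cell, and from then on it applies $b$ times that sign. By Lemma A.3, the two stored signs differ with probability at least $c$. The same is therefore true for some fixed assignment. On this event,
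$$|x_{\mathcal T}-\hat x_{\mathcal T}|\ge2b(\mathcal T-2)-\mathcal Th/2\ge b\mathcal T/2.$$

(ii) When $\Pi x\ne\hat x$, every pair of inputs is produced by some table. Choose the pair that pushes the states apart, and use equal inputs when $\Pi x=\hat x$. The SBF inequalities give
$$\alpha\,\mathbb E|x_{\mathcal T}-\hat x_{\mathcal T}|^2\le\mathcal S(0,0)+\psi\mathcal T.$$
Once the cells differ, the distance grows by at least $2b-h/2\ge3b/2$ per step, so they continue to differ. Lemma A.3 with $k=2$ finishes the proof. ∎

### Proof of Lemma 4.1

Take $\sigma=1$. Encode a window by $j\in(h\mathbb Z^n)^m$, consisting of its first entry followed by its successive differences. Put $\kappa_0=\sqrt{mn}\,h^2$.

*Step 1: a second-moment bound.* Suppose $\kappa_0^2\le2$. Let $\gamma$ be the centered Gaussian density on $\mathbb R^{mn}$ with covariance $\Sigma=\operatorname{diag}(\ell I_n,I_n,\dots,I_n)$. Let $V$ be uniform on $[-h/2,h/2]^{mn}$, and let $AV=(V_1,V_2-V_1,\dots,V_m-V_{m-1})$. The operator norm of $A$ is at most $2$, and
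$$\mathsf P(j)=h^{mn}\,\mathbb E\gamma(j+AV).$$
Define also $\mathsf Q'(j)=h^{mn}\mathbb E\gamma(j+V)$ and $\mathsf G(j)=h^{mn}\gamma(j)$. We have the identity
$$\gamma(j+y)\gamma(j+y')/\gamma(j)=e^{\langle y,\Sigma^{-1}y'\rangle}\gamma(j+y+y').$$
Let $V'$ be an independent copy of $V$. By (F5),
$$\sum_j\frac{\mathsf P(j)^2}{\mathsf G(j)}\le(1+10^{-8}h^4)^{mn}\,\mathbb Ee^{\langle V,A^\top\Sigma^{-1}AV'\rangle}\le e^{\kappa_0^2}.$$
The last step uses $\mathbb Ee^{\langle V,y\rangle}\le e^{h^2\|y\|^2/8}$ and $\|A^\top\Sigma^{-1}AV'\|^2\le4mnh^2$. The same bound holds for $\mathsf Q'$, and $\sum_j\mathsf G(j)\le e^{\kappa_0^2}$. Expanding the square gives $\sum(\mathsf P-\mathsf G)^2/\mathsf G\le2(e^{\kappa_0^2}-1)$, and likewise for $\mathsf Q'$. Hence
$$\sum_j\frac{(\mathsf P(j)-\mathsf Q'(j))^2}{\mathsf G(j)}\le C\kappa_0^2.\tag{A.1}$$
By Cauchy–Schwarz, $\|\mathsf P-\mathsf Q'\|_{TV}\le C\kappa$. This bound is trivial when $\kappa_0^2>2$.

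*Step 2: the first entry.* The product measures $\mathsf Q$ and $\mathsf Q'$ differ only in their first entry. Let $\gamma_i$ be the scalar centered Gaussian law of variance $i$, and let $q$ be the law of $\Pi\xi$ for $\xi\sim\gamma_1$. Summing over the $n$ coordinates, (a) follows from
$$\|q^{*\ell}-\Pi_\#\gamma_\ell\|_{TV}\le Ch^2\qquad(\ell\ge3),\tag{A.2}$$
where $\Pi_\#$ denotes the image under $\Pi$.

Let $\nu$ be a convolution of $i$ factors, each equal to $q$ or $\gamma_1$. It is the law of a function of independent Gaussians $\xi_1,\dots,\xi_i$ that increases by $h$ when any one argument does. Its translate by $h$ is therefore obtained by weighting with $i^{-1}\sum_ke^{h\xi_k-h^2/2}$. This weight has mean $1$ and variance at most $2h^2/i$, so $\|\nu*(\delta_h-\delta_0)\|_{TV}\le h\sqrt{2/i}$.

Put $\Delta_h=\delta_h-2\delta_0+\delta_{-h}$. Splitting the factors into two groups gives
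$$\|\nu*\Delta_h\|_{TV}\le6h^2/i\qquad(i\ge2).$$
Let $\mathsf t$ be the law of the sum of two independent uniform variables on $[-h/2,h/2]$. Since $\mathsf t''=\Delta_h/h^2$, we get $\|(\nu*\mathsf t)''\|_{TV}\le6/i$.

Next, every $\varphi$ with Lipschitz derivative satisfies
$$|\mathbb E\varphi(\Pi\xi)-\mathbb E\varphi(\xi)|\le h^2\|\varphi''\|_\infty.$$
To see this, assume $\varphi'(0)=0$, as we may because $\mathbb E\rho(\xi)=0$. The remainder in the first-order Taylor expansion at $\xi$ is at most $h^2\|\varphi''\|_\infty/8$. The function $\rho^2$ is Lipschitz with $(\rho^2)'=-2\rho$ almost everywhere. Integration by parts therefore gives
$$|\mathbb E\varphi'(\xi)\rho(\xi)|=\tfrac12\big|\mathbb E\,\rho(\xi)^2(\varphi''(\xi)-\xi\varphi'(\xi))\big|\le h^2\|\varphi''\|_\infty/4.$$

Replacing the $\ell$ factors one at a time now yields
$$\|(q^{*\ell}-\gamma_\ell)*\mathsf t\|_{TV}\le6\ell h^2/(\ell-1)\le9h^2.$$
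Finally, $\|\gamma_\ell*\mathsf t-\gamma_\ell\|_{TV}\le Ch^2$ by Taylor's formula, and $\Pi_\#(q^{*\ell}*\mathsf t)=q^{*\ell}+\frac18q^{*\ell}*\Delta_h$. These prove (A.2).

*Step 3: the test.* Let $\ell=1$, so that $\mathsf Q=\mathsf Q'$. If $mnh^4>2$, there are $2\le m'\le m$ and $n'\le n$ with $1\le m'n'h^4\le2$. By discarding entries and coordinates, we may thus assume $\kappa_0^2\le2$. Sum out the first entry in $\mathsf P,\mathsf Q,\mathsf G$. Inequality (A.1) is preserved, by Cauchy–Schwarz.

A scalar difference has the form $\Pi(z+\xi)$, with $z$ independent of $\xi$. Under $\mathsf Q$ we have $z=0$. Under $\mathsf P$, $z$ is the position of the walk within its cell. For $|y|\le1$, the Fourier transform of $x\mapsto x^2\gamma_1(x+y)$ has modulus at most $(2+\omega^2)e^{-\omega^2/2}$. Poisson summation and averaging over a cell give
$$\big|\mathbb E[\Pi(z+\xi)^2\mid z]-(1+h^2/12+z^2)\big|\le10^{-6}h^2.$$
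By (F5), the mean square of each scalar difference is larger under $\mathsf P$ than under $\mathsf Q$ by at least $h^2/13$.

Let $Z$ be the sum of these $(m-1)n$ squares, centered under the normalized measure $\mathsf G$ and divided by $\sqrt{mn}$. Under that measure the summands are independent and have bounded fourth moments, so $\sum\mathsf GZ^4\le C$. Hölder's inequality gives
$$\frac{\kappa_0}{26}\le\sum(\mathsf P-\mathsf Q)Z\le\|\mathsf P-\mathsf Q\|_{TV}^{1/2}\Big(\sum\frac{(\mathsf P-\mathsf Q)^2}{\mathsf G}\Big)^{1/4}\Big(\sum\mathsf GZ^4\Big)^{1/4}.$$
With (A.1), this shows $\|\mathsf P-\mathsf Q\|_{TV}\ge c\kappa_0$. Take $\mathcal A=\{\mathsf P>\mathsf Q\}$. ∎

### Proof of Theorem 4.2

We show that both chains approximately solve the same stochastic differential equation with a smoothed drift, and then apply Lemma A.2.

*Step 1: short stretches.* Consider a stretch of $K$ steps with $B:=b\sqrt K/\sigma\le1/(64p)$. Condition on the past and count time from the start of the stretch. We claim that
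$$\Big\|\max_{k\le K}\|x_k-\hat x_k\|\Big\|_p\le C\big(\|x_0-\hat x_0\|+\eta\sqrt K+b\sqrt{mK}+bK\kappa+K\zeta+b\|\mathcal D\|_{2p}\big),\tag{A.3}$$
where $\mathcal D$ counts only the steps of the stretch. For $K=1$ this bound holds trivially, whatever the value of $B$. The horizon splits into at most $1+2(64p)^2\Theta$ stretches of these two kinds. Taking $L^p$ norms over the past and iterating then proves (4.1).

If $m>K$ or $\eta>\sigma$, then $bK\le b\sqrt{mK}+\eta\sqrt K$. In this case (A.3) follows by summing the increments and using (F4). We therefore assume $m\le K$ and $\bar\eta:=\eta/\sigma\le1$.

*Step 2: normalization.* Divide lengths by $\sigma\sqrt K$, and in this proof put $\tau=1/K$ and $t_k=k\tau$. Realize the noise as the increments of a Brownian motion $W$, and write $\mathbb E_t$ for conditional expectation in its filtration. Continue the chains past time $K$, extending the tables if necessary.

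Let $y$ stand for either chain, and define
$$\tau Z_k=\hat F\big(\Pi y_k,\hat\pi_k(\Pi y_{k-m+1},\dots,\Pi y_k)\big).$$
Then $\|Z_k\|\le B$, and
$$y_{k+1}=y_k+\tau Z_k+\tau e_k+\tilde\rho_k+W_{t_{k+1}}-W_{t_k},$$
where the error terms are as follows.

- For the system, $\tilde\rho_k=0$ and $\|e_k\|\le2B$. In the original units, $\tau\sum_{k<K}\|e_k\|$ is at most $K\zeta+2b\mathcal D$.
- For the MDP, $\tau e_k=\mathbb E_{t_k}\rho_k$ and $\tilde\rho_k=\rho_k-\tau e_k$. By (F4), $\|e_k\|\le B\bar\eta$ and $\|\tilde\rho_k\|\le\bar\eta\sqrt\tau$.

Choose
$$\ell=m+2+\lceil\bar\eta^2K\rceil,\qquad s=\ell\tau,\qquad\lambda=\ell+m-1.$$
Then $\bar\eta^2\le s\le4m\tau+\bar\eta^2\le5$ and $(\lambda+1)\tau\le2s$.

*Step 3: replacing the drift by a forecast.* For $1\le j\le K$, set
$$\mu_t=\mathbb E_tZ_{j+\lambda}+e_{j-1}\quad(t_{j-1}\le t<t_j),\qquad \Delta_j=\int_{t_{j-1}}^{t_j}(Z_{j+\lambda}-\mathbb E_rZ_{j+\lambda})\,dr.$$
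Define
$$N_t=\mathbb E_t\Big[\sum_{j=1}^K\Delta_j+\sum_{k<K}\tilde\rho_k\Big],\qquad Y_t=y_0+W_t+\int_0^t\mu_r\,dr+N_t.$$
We have $\|\mu\|\le3B\le1$ and $N_0=0$. By martingale representation, $N=\int H\,dW$.

The variable $\Delta_j$ is known at time $t_{j+\lambda}$. It satisfies $\mathbb E_{t_{j-1}}\Delta_j=0$ and $\|\Delta_j\|\le2B\tau$. Thus each residue class of $j$ modulo $\lambda+1$ gives a martingale difference sequence. Applying (F2) to each class, and Cauchy–Schwarz over the classes, yields
$$\Big\|\sum_j\Delta_j\Big\|_{4p}\le CB\tau\sqrt{(\lambda+1)K}\le CB\sqrt s.$$
Also $\|\sum_{k<K}\tilde\rho_k\|_{4p}\le C\bar\eta$. By BDG, the quantity $\delta$ of Lemma A.2 satisfies
$$\delta\le C(B\sqrt s+\bar\eta)\le C\sqrt s.\tag{A.4}$$

Write $k(r)=j+\lambda$ for $r\in[t_{j-1},t_j)$. The tower property gives
$$\int_0^t\mathbb E_rZ_{k(r)}\,dr+\mathbb E_t\sum_j\Delta_j=\mathbb E_t\int_0^tZ_{k(r)}\,dr.$$
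For $t\in[t_{j-1},t_j]$, the last integral differs from $\tau\sum_{k<j}Z_k$ by at most $(2\lambda+3)B\tau$, and this sum is known at time $t$. The terms $e$ and $\tilde\rho$ contribute a discrepancy only from the current step. Consequently, almost surely,
$$\|Y_t+W_{t_j}-W_t-y_j\|\le C(Bs+\bar\eta\sqrt\tau),\qquad t\in[t_{j-1},t_j].\tag{A.5}$$

*Step 4: identifying the forecast.* The variable $Z_{j+\lambda}$ is a fixed function of the cells visited at times $j+\ell,\dots,j+\lambda$. Let $\phi_j(x)$ be the mean of this function evaluated at the cells of
$$x,\ x+W_\tau,\ \dots,\ x+W_{(m-1)\tau}.$$
The function $\phi_j$ is bounded by $B$ and is the same for both chains.

Remove the drift during the $\lambda$ steps after time $j$, using (F3). For the MDP, apply Lemma 4.1(a) as well. For either chain, we obtain
$$\|\mathbb E_{t_j}Z_{j+\lambda}-P_s\phi_j(y_j)\|\le CB(B\sqrt s+\bar\eta+\kappa).$$
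Put $f_t=P_{s+t_j-t}\phi_j$ on $[t_{j-1},t_j)$. By (F1), $P_s\phi_j$ is $B/\sqrt s$-Lipschitz. Use (A.5) to replace $y_j$ by $Y_t+W_{t_j}-W_t$, and then apply $\mathbb E_t$. This gives
$$\|\mu_t-f_t(Y_t)\|\le CB(B\sqrt s+\bar\eta+\kappa)+\|e_{j-1}\|.\tag{A.6}$$

*Step 5: conclusion.* Apply Lemma A.2 to the two processes $Y$. By (A.4)–(A.6) and $\sqrt s\le2\sqrt{m\tau}+\bar\eta$, the normalized error is at most
$$C\Big(\|x_0-\hat x_0\|+\bar\eta+B\sqrt{m\tau}+B\kappa+\Big\|\tau\sum_{k<K}\|e_k\|\Big\|_{2p}\Big),$$
where $e_k$ is the error term of the system. Multiplying by $\sigma\sqrt K$ gives (A.3). ∎

### Proof of Theorem 5.1

The upper bound follows from Theorem 4.2, because $\mathcal T\zeta\le\Lambda\eta/2$. For the lower bound, put $\mathcal E=\sup_\pi\mathcal E_2(\pi)$. Constants may now depend on $\Lambda$.

We use only tables with values $u^\pm$. Let $\chi_k$ and $\hat\chi_k$ be the indicators of $u_k=u^+$ and $\hat u_k=u^+$. Subtracting the two recursions and using the Lipschitz bound gives
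$$\Big\|w\sum_{k<\mathcal T}(\chi_k-\hat\chi_k)-\sum_{k<\mathcal T}\rho_k\Big\|_2\le(1+\Lambda)\mathcal E.\tag{A.7}$$

*First term.* Take a constant table. Under the driftless law, the $\rho_k$ are independent and centered, with $\mathbb E\|\rho_k\|^2\ge\eta^2/13$ by (F5). By (F2) and the Paley–Zygmund inequality, $\|\sum\rho_k\|\ge c\eta\sqrt{\mathcal T}$ with probability at least $c$. By (F3) and Cauchy–Schwarz, this event has probability at least $c^2e^{-\Theta}$ under the true law. Hence $\mathcal E\ge c\eta\sqrt{\mathcal T}$.

Combining this with (A.7) and (F4), we find that every table satisfies
$$b\,\Big\|\sum_{k<\mathcal T}(\chi_k-\hat\chi_k)\Big\|_2\le C\mathcal E.\tag{A.8}$$

*Second term.* Split $\{2,\dots,\mathcal T-1\}$ into consecutive intervals $I_i$ of length $m$, the last possibly shorter. Then $\sum_i|I_i|^2\ge m\mathcal T/9$. Let $k_i=\min I_i$, and draw independent fair bits $\omega_i(z)$ for all $i$ and all cells $z$.

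The table applies $u^-$ at times $0$ and $1$. Throughout $I_i$, it applies $u^+$ exactly when $\omega_i$ equals $1$ at the cell visited at time $k_i$. This table has window $m$.

Averaged over the bits and the noise, the variables $\omega_i(\Pi x_{k_i})-\omega_i(\hat x_{k_i})$ are martingale differences. Lemma A.3 gives
$$\mathbb E\Big(\sum_k(\chi_k-\hat\chi_k)\Big)^2=\frac12\sum_i|I_i|^2\,\mathbb P\{\Pi x_{k_i}\ne\hat x_{k_i}\}\ge c\,m\mathcal T.$$
Since (A.8) holds for every choice of the bits, $\mathcal E\ge c\,b\sqrt{m\mathcal T}$.

*Third term.* If $m=1$, then $b\mathcal T\kappa\le\sqrt\Theta\,\eta\sqrt{\mathcal T}$. If $m>\mathcal T/2$, then $b\mathcal T\kappa\le b\sqrt{2m\mathcal T}$. Both cases are already covered, so assume $2\le m\le\mathcal T/2$.

For $k<m$, apply $u^-$. For $k\ge m$, apply $u^+$ exactly when the window lies in the event $\mathcal A$ of Lemma 4.1(b). Condition on time $k-m$ and remove the drift using (F3). For the system, also move $x_{k-m}$ to the center of its cell, which changes the law of the window by at most $\eta/\sigma$. We obtain
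$$\mathbb E(\chi_k-\hat\chi_k)\ge c\kappa-C(b\sqrt m+\eta)/\sigma,\qquad k\ge m.$$
Summing and using (A.8) and the first two lower bounds,
$$c\,b\mathcal T\kappa\le C\mathcal E+C\sqrt\Theta\,\big(b\sqrt{m\mathcal T}+\eta\sqrt{\mathcal T}\big)\le C\mathcal E.\qquad∎$$

### Proof of Proposition 5.3

Fix $t>0$ and $a\in\mathbb R$. Put $\tau=t/\mathcal T$, $b=h=\tau$, $\sigma=\sqrt\tau$, $U=\{-\tau,\tau\}$ and $\hat a=0$. Then $\Theta=t$ and $\zeta=0$, and $\mathcal R\to0$ as $\mathcal T\to\infty$.

Draw the entries $\pi_k(z)$ independently, with mean $\tau\tanh z$. Under the joint law of the table and the noise, each chain is a perturbed Euler scheme for
$$dX=\tanh X\,dt+dW.$$
Each step is perturbed by a martingale difference of size $O(\tau)$ and a bias of size $O(\tau^{3/2})$, by (F4). The drift is Lipschitz, so Gronwall's inequality shows that the endpoints converge in $L^2$ to the solutions $X^a_t$ and $X^0_t$ started at $a$ and $0$. The assumed bound holds for each table, and hence
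$$\|X^a_t-X^0_t\|_2\le A(t)|a|.$$
Let $a\to0$. By Fatou's lemma, the derivative of the flow, $J_t=\exp\int_0^t\operatorname{sech}^2X^0_r\,dr$, satisfies $\|J_t\|_2\le A(t)$.

By Itô's formula, $Q_r=J_r^2\operatorname{sech}^3X^0_r$ has drift
$$Q_r\big(\tfrac32\tanh^2X^0_r+\tfrac12\operatorname{sech}^2X^0_r\big)\ge Q_r/2.$$
This process is bounded on $[0,t]$ and starts at $1$. Therefore $\mathbb EJ_t^2\ge\mathbb EQ_t\ge e^{t/2}$. ∎

### Proof of Corollary 6.1

Set $F=\hat F=0$ outside $X$. This changes neither safety probability. A standard Gaussian vector has norm greater than $\sqrt n+y$ with probability at most $e^{-y^2/2}$. Projection onto the ball does not increase the estimation error. A union bound over $\hat X\times U$ therefore gives $\zeta\le\bar\zeta$ with confidence $1-\beta$.

This event does not depend on the table. On it, apply Theorem 4.2, the bound $\|a-\hat a\|\le\mathcal R$, and Markov's inequality. ∎

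### Proof of Lemma A.1

By shifting time and extending $g$ by zero, we may take $t_0=0$. Put $c_d(r)=\nabla^dP_rg_r(x)$. For $d\ge2$,
$$\nabla^{d-2}P_t\nabla^2v_t(x)=\int_t^1c_d(r)\,dr.$$
We use Hardy's inequality in the form
$$\int_0^\infty t^{d-2}\Big(\int_t^\infty\varphi\Big)^2dt\le\frac4{(d-1)^2}\int_0^\infty r^d\varphi(r)^2\,dr.$$
Applying (F1), then this inequality, and then (F1) again gives
$$\begin{aligned}\mathbb E\int_0^1\|\nabla^2v_t(x+W_t)\|^2dt&=\sum_{d\ge2}\int_0^1\frac{t^{d-2}}{(d-2)!}\Big\|\int_t^1c_d(r)\,dr\Big\|^2dt\\&\le\sum_{d\ge2}\frac{4d}{d-1}\int_0^1\frac{r^d}{d!}\|c_d(r)\|^2dr\\&\le8\int_0^1\mathbb E\|g_r(x+W_r)\|^2dr.\qquad∎\end{aligned}$$

### Proof of Lemma A.2

Write $B=1/(64p)$.

*Step 1: the change of variables.* Solve
$$v_t=\int_t^1P_{r-t}g_r\,dr,\qquad g=f+(\nabla v)f.$$
The semigroup gains one derivative at the integrable cost $(r-t)^{-1/2}$. Picard iteration therefore gives a solution with bounded spatial derivatives of every order. It satisfies $\partial_tv+\frac12\Delta v=-(I+\nabla v)f$ on each interval where $f$ is continuous.

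Let $m_d=\|\nabla^dv\|_\infty$. By (F1), $m_1\le2\|g\|_\infty\le2B(1+m_1)$. Hence $m_1\le1/2$ and $\|g\|_\infty\le2B$. Next,
$$m_2\le2\|\nabla g\|_\infty\le4B/\sqrt s+2Bm_2,$$
so $m_2\le C/\sqrt s$. The product rule then gives $\|\nabla^2g\|_\infty\le C/s+Bm_3$. Splitting the time integral at $r-t=s$ yields
$$m_3\le2\sqrt s\,\|\nabla^2g\|_\infty+C\|g\|_\infty/\sqrt s.$$
Since $2\sqrt s\,B\le1/2$, we conclude that $m_3\le C/\sqrt s$.

*Step 2: exponential moments.* For $\theta\in[0,1]$, put
$$V^\theta=(1-\theta)(Y^0-N^0)+\theta(Y^1-N^1),\qquad\Gamma^\theta_t=\|\nabla^2v_t(V^\theta_t)\|,\qquad\bar\Gamma=\int_0^1\Gamma^\theta d\theta.$$
Khasminskii's lemma states that the time integral of a nonnegative function along a Markov process has exponential moment at most $2$ if its mean is at most $1/2$ from every starting time and state. Since $64p^2\cdot32B^2=1/2$, Lemma A.1 gives
$$\mathbb E\exp\Big(64p^2\int_0^1\|\nabla^2v_t(x+W_t)\|^2dt\Big)\le2.$$
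Each $V^\theta$ is a Brownian motion with an adapted drift bounded by $1$. Girsanov's theorem and Cauchy–Schwarz imply
$$\mathbb E\exp\Big(32p^2\int_0^1(\Gamma^\theta_t)^2dt\Big)\le\sqrt{2e}.\tag{A.9}$$
By Jensen's inequality, the same holds for $\bar\Gamma$.

*Step 3: the equation for the difference.* Let
$$D_t=Y^1_t+v_t(Y^1_t)-Y^0_t-v_t(Y^0_t),\qquad\nu=\sup_{t\le1}(\|N^0_t\|+\|N^1_t\|).$$
Then $\|Y^1-Y^0\|\le2\|D\|$ and $\|D_0\|\le2\|y^1-y^0\|$. By BDG, $\|\nu\|_{4p}\le C\delta$. Itô's formula gives
$$\begin{aligned}d\big(Y^i+v(Y^i)\big)={}&\big[(I+\nabla v)(\mu^i-f)+\nabla^2v:(H^i+\tfrac12H^iH^{i\top})\big]dt\\&+(I+\nabla v)(I+H^i)\,dW,\end{aligned}$$
where functions are evaluated at $Y^i$ and the colon contracts the two derivative indices.

On the segment from $V^i$ to $Y^i$, we have $\|\nabla^2v\|\le\Gamma^i+m_3\nu$. Moreover,
$$\|\nabla v(V^1)-\nabla v(V^0)\|\le\bar\Gamma(2\|D\|+\nu).$$
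Thus $dD=\mathsf a\,dt+\mathsf H\,dW$, where
$$\|\mathsf a\|\le\sum_i\Big(2\|\mu^i-f(Y^i)\|+(\Gamma^i+m_3\nu)\|H^i\|+m_2\|H^i\|^2\Big)$$
and $\|\mathsf H\|\le2\bar\Gamma\|D\|+\mathsf h$, with
$$\mathsf h=\nu(\bar\Gamma+\Gamma^0+\Gamma^1)+2m_3\nu^2+2\|H^0\|+2\|H^1\|.$$

Let $\mathsf H'$ be the projection of $\mathsf H$ onto the ball of radius $2\bar\Gamma\|D\|$. It is adapted, and $\|\mathsf H-\mathsf H'\|\le\mathsf h$. Put
$$M=\int\mathsf H'dW,\qquad J=D-M,\qquad J^*_t=\sup_{r\le t}\|J_r\|.$$
By BDG, Hölder's inequality, (A.9) and Step 1, $\|J^*_1\|_{2p}$ is bounded by the right-hand side of the lemma.

*Step 4: closing the estimate.* Put $A_t=32p^2\int_0^t\bar\Gamma_r^2\,dr$. Since $\|\mathsf H'\|^2\le8\bar\Gamma^2(\|M\|^2+(J^*)^2)$, the drift of $\|M\|^{2p}$ is at most
$$\big(\|M\|^{2p}+(J^*)^{2p}\big)\,dA.$$
Multiplying by $e^{-A}$, localizing and using Fatou's lemma gives
$$\mathbb E\,e^{-A_1}\|M_1\|^{2p}\le\mathbb E(J^*_1)^{2p}.$$
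Cauchy–Schwarz and (A.9) now imply $\|M_1\|_p\le C\|J^*_1\|_{2p}$. The process $M$ is a square-integrable martingale, because $\|\mathsf H'\|\le\|\mathsf H\|\le1+2\|H^0\|+2\|H^1\|$. Doob's inequality and $\|Y^1-Y^0\|\le2(\|M\|+J^*)$ complete the proof. ∎
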